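# Sharp Approximation Rates for Additive Neural Networks of Each Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive neural networks save energy by replacing the inner product in each neuron with the ef-operator, which needs only signs and additions. With four hidden layers and the identity or ReLU activation, they are known to be dense in $L^1([0,1]^d)$. In this paper, we determine how far this result can be improved. For $d\ge3$ and each fixed depth, we find, up to constant factors, the worst-case error of $N$ additive neurons on the unit ball of $s$-Hölder functions. This covers all $s>0$ except one critical value per network class, where a power of $\log N$ remains. With the identity activation and $L$ hidden layers, the error does not tend to zero for $L\le2$. It has order $(N\log N)^{-s/(d-1)}+N^{-2}$ for $L=3$, and order $(N^2\log N)^{-s/d}+N^{-(L-1)}$ for $L\ge4$. These rates are attained without any multiplication. Multiplication-free ReLU networks have the same rates with one layer fewer. Allowing them multiplications squares the second term and leaves the first unchanged.

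## 1. Introduction

Neural networks are often run on devices with a small energy budget, where a multiplication costs much more than an addition. Afrasiyabi, Yildiz, Nasir, Yarman Vural and Cetin [1] introduced the *additive neural network* for this setting. Its neuron combines inputs and weights through the *ef-operator*, and keeps one multiplication, by a scaling coefficient.

They proved that these networks are universal approximators. Since the operator is itself nonlinear, this holds even for the identity activation. Their construction has four hidden layers, uses the scaling coefficients, and gives no bound on the number of neurons. They also caution that networks without scaling coefficients may be unable to represent some functions.

In this paper, we find how many layers and neurons are needed, and when multiplications help, for Hölder functions on $[0,1]^d$ with $d\ge3$. For example, with the identity activation, the number of neurons needed to approximate all bounded Lipschitz functions within a small error $\varepsilon$ has the following order.

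| Hidden layers | Number of neurons |
|---|---|
| at most 2 | no number suffices |
| 3 | $\varepsilon^{-(d-1)}/\log(1/\varepsilon)$ |
| 4 or more | $\varepsilon^{-d/2}/\sqrt{\log(1/\varepsilon)}$ |

Thus one of the four layers can be removed, but in high dimension this nearly squares the size. All multiplications can be removed at a constant-factor cost.

The exponent $d-1$ comes from the ef-operator. In the first layer, the magnitudes of the weights act only as biases, so this layer sees at most $3^d$ directions. On a grid with $n^d$ points, each of them takes only $O(n)$ values, however wide the layer is.

Section 2 discusses earlier work, and Section 3 defines the networks. Section 4 states and proves the rates, and then counts additions. Section 5 concludes.

## 2. Related Work

We know of no earlier approximation rate for ef-operator networks. Chen et al. proved universality and an approximation bound for adder networks, whose neurons compute an $\ell_1$ distance instead [2]. Ding et al. [3], and Güntürk and Li [4], gave upper bounds for networks with quantized weights.

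Shen et al. obtained the rate $N^{-2s/d}$, for $s\le1$, with classical ReLU networks having three hidden layers [5]. They later found the sharp logarithmic factor for deeper networks [6], and Nagler treated higher smoothness [7]. These networks multiply by arbitrary real weights.

The closest work is that of Kong et al. on Heaviside networks with skip connections [8]. An additive network with the identity activation is essentially such a network, with restricted directions in its first layer. Their rates are tight up to logarithmic factors. Away from the critical smoothness, our rates have no logarithmic gap, and they hold at every fixed depth. They also show a different exponent at the least universal depth.

Ridge functions with finitely many fixed directions are not dense [9], and Lemma 4.2 is an instance of this fact. Maiorov found the exponent $s/(d-1)$ for another class, the sums of $N$ arbitrary ridge functions [10].

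Several of our tools are borrowed. Lower bounds from sign patterns go back to Warren [11], and counting them layer by layer is due to Bartlett et al. [13]. Counting affine pieces on a line appears in [8, 14]. Rounded Taylor coefficients were used by Kolmogorov and Tikhomirov [15], and digit extraction is standard [8, 13]. Lupanov obtained the analogous square-root bound for Boolean threshold circuits [16]. Lemma 4.7 is a form of a bound attributed in [18] to Pudlák and Rödl [17]. The main new steps are the grid count in Lemma 4.4(i) and the matching construction in Lemma 4.8.

## 3. The ef-Operator and the Additive Network

Let $\operatorname{sign}(0)=0$. The ef-operator is
$$
\mathbf x\diamond\mathbf w=\sum_i\operatorname{sign}(x_iw_i)(|x_i|+|w_i|)
=\sum_i\big(\operatorname{sign}(w_i)\,x_i+\operatorname{sign}(x_i)\,w_i\big).\tag{1}
$$
A hidden neuron computes $f(a(\mathbf h\diamond\mathbf w)+b)$, where $\mathbf h$ is the preceding layer and $a,\mathbf w,b$ are arbitrary real parameters. The activation $f$ is either the identity throughout or ReLU throughout. As in [1], the output is an ordinary affine function of the last hidden layer. A network is *multiplication-free* if every $a$ equals $1$ and all output weights lie in $\{-1,0,1\}$.

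For $L$ hidden layers, put
$$
T=L-1\quad\text{(identity)},\qquad T=L\quad\text{(ReLU)}.
$$
This is the number of layers whose signs can affect the output.

Let $s>0$, and let $r$ be the largest integer less than $s$. The Hölder ball $\mathcal C^s$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$.

There are four network classes, according to the activation and to whether multiplications are allowed. For a given class and $1\le p\le\infty$, define
$$
E(N)=\sup_{g\in\mathcal C^s}\inf_F\|g-F\|_{L^p([0,1]^d)},
$$
where $F$ has at most $L$ hidden layers and at most $N$ hidden neurons in total. Null sets do not matter, so we work on $\Omega=(0,1)^d$.

The positive constants $c,C$, and those implied by $\asymp$, depend only on $d,s,L$. We write $V=\{-1,0,1\}^d$ and $H(z)=\mathbf 1[z>0]$.

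## 4. Approximation Rates of the Additive Neural Network

### 4.1 Optimal Form of the Universal Approximation Property

**Proposition 4.1.** *Let $d\ge3$, $s>0$, $1\le p\le\infty$ and $N\ge2$. Put $\tau=2T$ for ReLU networks with multiplications allowed, and $\tau=T$ for the other three classes.*

*(a) If $T\le1$, then $E(N)\asymp1$.*

*(b) If $T=2$ and $s\ne\tau(d-1)$, then*
$$E(N)\asymp(N\log N)^{-s/(d-1)}+N^{-\tau}.$$

*(c) If $T\ge3$ and $s\ne\tau d/2$, then*
$$E(N)\asymp(N^2\log N)^{-s/d}+N^{-\tau}.$$

*(d) At the values of $s$ excluded in (b) and (c),*
$$cN^{-\tau}\le E(N)\le CN^{-\tau}(\log N)^{\tau+1}.$$

*(e) For the identity activation, $E(N)\ge c(N^2\log N)^{-s/d}$ with $c$ independent of $L$.*

For $d\ge 3$, the proposition has three consequences.

- The least universal depth is three hidden layers for the identity and two for ReLU, with or without multiplications.
- For the identity and unrestricted depth, the optimal error has order $(N^2\log N)^{-s/d}$. The least depth attaining it is $\max\{4,\lfloor2s/d\rfloor+2\}$. For $s<3d/2$, this is exactly the depth used in [1].
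- For the identity, multiplications do not change the order of the error, except possibly in case (d). For ReLU, they improve it exactly when $L=2$ and $s\ge2(d-1)$, or $L\ge3$ and $s\ge Ld/2$.

The proof rests on seven lemmas. The first four give the lower bounds, and the last three give the construction.

### 4.2 Lower Bounds

Let $\mathcal R$ be the linear space of all functions $\sum_{v\in V}\phi_v(v\cdot x)$ on $\Omega$, where the univariate functions $\phi_v$ are arbitrary.

**Lemma 4.2.** *If $T\le1$, every network output lies in $\mathcal R$, and $E(N)\ge c$. If $T=2$, the second-layer neurons have the form $h_j=f(z_j)$ with $z_j\in\mathcal R$, and*
$$
F\in\mathcal R+\sum_j\operatorname{sign}(h_j)\,\mathcal R.\tag{2}
$$

*Proof.* On $\Omega$, Eq. (1) gives $x\diamond\mathbf w=v\cdot x+\sum_iw_i$, where $v=\operatorname{sign}(\mathbf w)\in V$. So every first-layer neuron and its sign lie in $\mathcal R$. By Eq. (1) again, so does every second-layer pre-activation $z_j$. This gives $F\in\mathcal R$ for $T\le1$.

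For the identity, a third-layer neuron is an affine combination of the $z_j$ and their signs. For ReLU, $h_j=\operatorname{sign}(h_j)z_j$. Both cases give Eq. (2).

Let $\Delta$ be the product of the four forward differences with steps $e_1/8$, $e_2/8$, $(e_1+e_2)/8$ and $(e_1-e_2)/8$. Each $v\in V$ is orthogonal to one of these steps, so $\Delta$ annihilates $\mathcal R$. On the other hand, $\Delta(x_1^3x_2)=6/8^4$.

Take $g=c_0x_1^3x_2\in\mathcal C^s$ with $c_0>0$. Integrate $|\Delta(g-F)|$ over the part of $\Omega$ where $x_1<1/2$ and $1/4<x_2<3/4$. All sixteen translates of this set lie in $\Omega$. Hence $16\|g-F\|_1\ge6c_0/(4\cdot8^4)$ for every network output $F\in\mathcal R$. ∎

For $n\ge2$, let $\Lambda=\{0,\dots,n-1\}^d$ and $P=n^d$. For a family $\mathcal F$ of networks, let $S_n$ be the number of distinct vectors
$$
\Big(\operatorname{sign}F\big((k+t)/n\big)\Big)_{k\in\Lambda},\qquad F\in\mathcal F,\ t\in\Omega.
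$$

**Lemma 4.3.** *If $\ln S_n<P/8$, then some $g\in\mathcal C^s$ satisfies $\|g-F\|_1\ge cn^{-s}$ for all $F\in\mathcal F$. Here $c$ depends only on $d$ and $s$.*

*Proof.* Fix a smooth nonzero $\psi\ge0$ with compact support in $\Omega$. For a small $c_0=c_0(d,s)>0$, all the functions
$$
g_\omega(x)=c_0n^{-s}\sum_{k\in\Lambda}\omega_k\psi(nx-k),\qquad\omega\in\{-1,1\}^\Lambda,
$$
belong to $\mathcal C^s$.

By Hoeffding's inequality, a uniformly random $\omega$ differs from a given vector in fewer than $P/4$ places with probability at most $e^{-P/8}$. So some $\omega$ differs from each of the $S_n$ vectors in at least $P/4$ places.

For every $F$ and $t$, we then have $|g_\omega-F|\ge c_0n^{-s}\psi(t)$ at $P/4$ or more of the points $(k+t)/n$. Integration over $t$ gives $\|g_\omega-F\|_1\ge\frac14c_0n^{-s}\int\psi$. ∎

**Lemma 4.4.** *The following bounds hold for $N,Q\ge2$.*

*(i) For $T=2$, with at most $N$ neurons in the second layer and any number elsewhere, $\ln S_n\le CNn\log n$.*

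*(ii) For the identity activation, at most $N$ neurons and any depth, $\ln S_n\le CN^2\log n$, where $C$ depends only on $d$.*

*(iii) For additive or classical ReLU networks with at most $L$ hidden layers and $Q$ nonzero weights, $\ln S_n\le CQ\log(Qn)$. The additive networks may use either activation.*

*Proof.* A linear space of dimension at most $D$, consisting of functions on $P$ points, has at most
$$
(2P+1)^D\tag{3}
$$
sign patterns. Indeed, by convexity, a pattern on $P-1$ points has several extensions only if it occurs in the proper subspace vanishing at the last point. The maximal count therefore satisfies $\Phi(P,D)\le\Phi(P-1,D)+2\Phi(P-1,D-1)$, and Eq. (3) follows by induction.

(i) Substitute $x=(k+t)/n$. Every element of $\mathcal R$ becomes a function $\sum_v\tilde\phi_v(v\cdot k)$ on $\Lambda$. These functions form a linear space that does not depend on $t$. Each $v\cdot k$ takes at most $dn$ values, so its dimension is at most $D=3^ddn$.

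The functions $z_1,\dots,z_N$ thus have at most $(2P+1)^{ND}$ joint sign patterns. Once these are fixed, Eq. (2) places $F$ in a fixed space of dimension at most $(N+1)D$. Hence $S_n\le(2P+1)^{(2N+1)D}$.

(ii) List the neurons layer by layer, with the output last. By Eq. (1) and induction, each lies in the span of $1,k_1,\dots,k_d$ and the signs of the earlier neurons. Applying Eq. (3) to each in turn gives $S_n\le(2P+1)^{(N+1)(N+d+1)}$.

(iii) We use Warren's bound in the form given in [12]: if $m\ge u$, then $m$ polynomials of degree at most $D$ in $u$ real variables have at most $(8eDm/u)^u$ sign patterns, zeros included.

Delete the neurons with no path to the output. At most $Q$ hidden neurons remain, and there are at most $\exp(CQ\log Q)$ possible layered graphs. Fix one. Allow a connection from a hidden neuron $h$ to contribute $\alpha h+\alpha'\operatorname{sign}(h)$, with arbitrary real $\alpha,\alpha'$. Allow a first-layer pre-activation to be any affine function of the coordinates of $k$ to which it is connected. This includes all the networks in question, absorbs $t$, and uses at most $4Q$ parameters.

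Once the signs of all earlier pre-activations on $\Lambda$ are fixed, those of the next layer are the signs of at most $4QP$ polynomials of degree at most $L+1$ in the parameters. They have at most $(8e(L+1)P)^{4Q}$ patterns. Multiplying over the hidden layers and the output proves the claim. ∎

**Lemma 4.5.** *For $T\ge2$, we have $E(N)\ge cN^{-\tau}$.*

*Proof.* Take $g=x_1^2/4$ and fix $x_2,\dots,x_d$. On an interval where all earlier neurons are affine and have constant signs, the next pre-activations are affine. Each of them vanishes identically or at most once. By induction, the line splits into at most $(N+1)^T$ intervals, on the interior of each of which $F$ is affine.

On an interval of length $h$, every affine function has $L^1$ distance at least $ch^3$ from $g$. Summing and using convexity gives error at least $cN^{-2T}$ on the line.

In the three classes with $\tau=T$, the slopes are restricted. For the identity, Eq. (1) shows that all pieces have the same slope. For multiplication-free ReLU networks, all slopes are integers. In either case, $|g'-F'|\ge1/8$ on all the pieces within $(0,1/4)$, or on all the pieces within $(3/4,1)$. A piece of length $h$ there contributes at least $h^2/32$, and the sum is at least $cN^{-T}$.

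Finally, integrate over $x_2,\dots,x_d$. ∎

### 4.3 Construction of the Optimal Networks

From now on $T\ge2$, and identities between functions hold almost everywhere.

We describe the networks through threshold gates arranged in layers $1,\dots,T-1$. A *score* is a function
$$
z=v\cdot x+(\text{an affine combination of gates}),\qquad v\in V.
$$
A gate has the form $H(z)$, where the score $z$ uses only gates from earlier layers. The next lemma simplifies the cancellation used in [1] to compute the sign function.

**Lemma 4.6.** *Let $z_1,\dots,z_m$ be scores over a system of $S$ gates. There are networks with $C(S+m)$ neurons and all scaling coefficients equal to $1$ with the following properties.*

*(i) With the identity and $T+1$ hidden layers, the last hidden layer is one neuron, equal to any prescribed sum $\sum_ic_iH(z_i)$.*

*(ii) With ReLU and $T$ hidden layers, the last hidden layer consists of the values $\operatorname{ReLU}(z_i)$.*

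*Proof.* The identity $x_i\diamond1-1=x_i$ carries each input from layer to layer. A weight $v_i\in\{-1,0,1\}$ on it contributes $v_ix_i+v_i$, and the bias removes the constant.

Represent a gate $H(z)$ by two neurons that both hold $h=f(z)$. For any real $\alpha$, with positive and negative parts $\alpha^+$ and $\alpha^-$,
$$
h\diamond(1+\alpha^+)+h\diamond(-1-\alpha^-)=\alpha\operatorname{sign}(h).\tag{4}
$$
For ReLU, $\operatorname{sign}(h)=H(z)$. For the identity, $\operatorname{sign}(h)=2H(z)-1$ wherever $z\ne0$.

If $v\ne0$, the zeros of $z$ form a null set. If $v=0$, then $z$ takes finitely many values, and subtracting a small positive constant removes its zeros without changing $H(z)$.

The next layer can therefore form any score. A gate $G$ is carried forward as $H(G-1/2)$. Layer $T$ forms the $z_i$, which proves (ii). For (i), double this layer and apply Eq. (4) once more. ∎

**Lemma 4.7** (cf. [17, 18])**.** *Every $m\times m$ zero-one matrix is a sum of at most $Cm/\log_2(2m)$ matrices of the form $\mathbf 1[u(\xi)=u'(\eta)]$. Here $\xi$ is the row, $\eta$ is the column, and $u,u'$ are integer-valued.*

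*Proof.* For bounded $m$, use one matrix per row. Otherwise, put $h=\lfloor\frac12\log_2m\rfloor$ and split the rows into $G=\lceil m/h\rceil$ groups of size at most $h$. For each group $i\in\{1,\dots,G\}$ and each label $l\in\{1,\dots,2G\}$, choose an independent uniformly random subset $X_{i,l}$ of the group.

Fix a column $\eta$ and process the groups in order. Assign to $(i,\eta)$ the first label $l$, not yet used by this column, for which $X_{i,l}$ is exactly the set of ones of column $\eta$ in group $i$.

At least $G$ labels are unused, and the subsets for group $i$ are independent of the earlier assignments. So this step fails with probability at most $(1-2^{-h})^G\le e^{-\sqrt m/h}$. There are at most $m^2$ steps over all columns. For large $m$, all of them succeed for some choice of the subsets.

For a label $l$, put $u(\xi)=i$ if $\xi\in X_{i,l}$, and $u(\xi)=0$ if there is no such $i$. Put $u'(\eta)=i$ if $(i,\eta)$ received label $l$, and $u'(\eta)=-1$ if there is no such $i$. These $2G$ matrices sum to the given matrix. ∎

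Define
$$
(\kappa,\beta)=\begin{cases}(d-1,\ 1),&T=2,\\(d/2,\ 1/2),&T\ge3,\end{cases}
\qquad B_j=\frac{2^{j\kappa}}{(j+1)^\beta}.
$$
Since $d\ge3$, we have $\kappa>1$, and so $2^j\le CB_j$. At scale $j$, write $k=\lfloor2^jx\rfloor$ for the cell containing $x$, and $t=2^jx-k$ for the position inside it.

**Lemma 4.8.** *Let $j\ge0$, let $Z\subseteq\{0,\dots,2^j-1\}^d$, let $\gamma$ be a multi-index with $|\gamma|\le r$, and let $M=2^\mu$ for an integer $\mu\ge1$. In each of the four classes, the function*
$$
\pm2^{-js}\,\mathbf 1[k\in Z]\,t^\gamma\tag{5}
$$
*is approximated in $L^\infty$, within $C2^{-js}M^{-\tau}$, by a network with $L$ hidden layers and at most $CB_jM$ neurons. Its first layer has at most $C2^jM$ neurons.*

*Proof.* Call a function *available* if it is an affine combination of the gates constructed below.

**Step 1: digits.** In layer 1, compare each $x_i$ with all multiples of $(2^jM)^{-1}$ in $(0,1)$. Every function of $\lfloor2^jMx_i\rfloor$ is then available.

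For $l=2,\dots,T-1$, put $h=2^{-j}M^{-(l-1)}$. The remainder $x_i-h\lfloor x_i/h\rfloor$ is a score over the earlier gates. In layer $l$, compare it with $h/M,\dots,(M-1)h/M$. This makes every function of the next base-$M$ digit available.

Put $\delta=2^{-j}M^{-(T-1)}$ and $\rho_i=x_i-\delta\lfloor x_i/\delta\rfloor$. Then
$$
t_i=\sum_{l=1}^{(T-1)\mu}2^{-l}b_{i,l}+M^{-(T-1)}\frac{\rho_i}{\delta},\qquad b_{i,l}\in\{0,1\}.\tag{6}
$$
The bits $b_{i,l}$, the differences $x_i-\rho_i$, and all functions of a single $k_i$ are available. This step uses at most $C2^jM$ gates.

**Step 2: cells.** We partition $Z$ into at most $CB_j$ parts of the form $\{U=0\}$, where $U$ is an available integer-valued function of $k$.

Suppose $T=2$. For each fixed $(k_3^0,\dots,k_d^0)$, apply Lemma 4.7 to the corresponding slice of $Z$. Each resulting part is the zero set of
$$
U=u(k_1)-u'(k_2)+K_0\sum_{i\ge3}\mathbf 1[k_i\ne k_i^0],
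$$
where $K_0$ is a large integer. There are at most $2^{j(d-2)}\cdot C2^j/(j+1)=CB_j$ parts.

Suppose $T\ge3$. Put $h=\lfloor(dj-\log_2(j+1))/2\rfloor$. Then
$$
h\ge j,\qquad2^h\le B_j,\qquad2^{dj-2h}\le4(j+1).
$$
Split the $dj$ bits of $k$ into groups of sizes $h$, $h$ and $dj-2h$, and read the groups as integers $\xi,\eta,\zeta$. Each is an affine combination of first-layer gates. Adding at most $CB_j$ comparisons to layer 2 makes every function of $\xi$, of $\eta$, or of $\zeta$ available.

Apply Lemma 4.7 to each slice $\zeta=\zeta_0$, and use $U=u(\xi)-u'(\eta)+K_0\mathbf 1[\zeta\ne\zeta_0]$. The number of parts is at most $4(j+1)\cdot C2^h/(h+1)\le CB_j$.

**Step 3: blocks.** Expand $t^\gamma$ by Eq. (6), without collecting terms. Each term has the form
$$
2^{-\ell}\cdot(\text{a product of bits})\cdot M^{-(T-1)\nu}\cdot(\text{a monomial of degree }\nu\text{ in }\rho/\delta),
$$
where $\ell$ is the sum of the positions of the chosen bits. There are at most $(T\mu)^r\le CM$ terms, and
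$$
\sum_{\text{terms}}2^{-\ell/4}\le\Big(1+\sum_{l\ge1}2^{-l/4}\Big)^r\le C.\tag{7}
$$
Discard the terms with $\nu\ge4$. Their sum is at most $CM^{-4(T-1)}\le CM^{-2T}$.

A monomial of degree $\nu\le3$ is a linear combination of $\nu$-th powers of linear forms with coefficient vectors in $V$. This follows from
$$
4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2,\qquad
6y_1^2y_2=(y_1+y_2)^3-(y_1-y_2)^3-2y_2^3,
$$
$$
24y_1y_2y_3=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(y_1+\epsilon y_2+\epsilon'y_3)^3.
$$
A product of bits can be absorbed into the condition $U=0$, by adding to $U$ a large integer multiple of the sum of the corresponding $1-b_{i,l}$.

Each part of $Z$ and each remaining term therefore contribute at most $C$ *blocks*
$$
\mathbf 1[U=0]\,\lambda\,(y/\delta)^\nu,\qquad y=v\cdot\rho,\quad v\in V,\quad
|\lambda|\le C2^{-js}2^{-\ell}M^{-(T-1)\nu}.\tag{8}
$$
Here $y$ is a score and $|y|<d\delta$. For this block, divide $[-d\delta,d\delta]$ into $q=\lceil M2^{-\ell/4}\rceil$ equal intervals. We call their endpoints knots.

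**Step 4: realizing a block.** Write $R=\operatorname{ReLU}$. Since $U$ is an integer, the following identities hold for every knot $\theta$ and all sufficiently large $K$:
$$
\mathbf 1[U=0]=H(KU+K/2)-H(KU-K/2),\tag{9}
$$
$$
\mathbf 1[U=0]\,H(y-\theta)=H(KU+y-\theta)-H(KU-K/2),\tag{10}
$$
$$
\begin{aligned}
\mathbf 1[U=0]\,R(y-\theta)={}&R(KU+y-\theta)-R(KU-K/2+y-\theta)\\
&-R(KU)+R(KU-K/2).
\end{aligned}\tag{11}
$$
To check them, consider $U\le-1$, $U=0$ and $U\ge1$ separately. All arguments on the right are scores, so Lemma 4.6 applies to them.

*Identity activation.* Replace $\lambda(y/\delta)^\nu$ by the staircase that takes its value at the left knot of each interval, and use Eqs. (9) and (10). This is exact for $\nu=0$. For $\nu\ge1$, the jumps and the error are at most
$$
C|\lambda|/q\le C2^{-js}2^{-\ell/2}M^{-T}.
$$
Lemma 4.6(i) realizes the sum of all these staircases without multiplications.

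*Multiplication-free ReLU.* Use the same staircase, and replace each term $\alpha H(z)$ by
$$
\operatorname{sign}(\alpha)\big(R(z+|\alpha|)-R(z)\big).\tag{12}
$$
The output weights are then $0$ or $\pm1$. The replacement changes a term only where $-|\alpha|<z\le0$, and by at most $|\alpha|$. For large $K$, only the first term of Eq. (10) can change, and only where $U=0$.

Blocks with $\nu\ge1$ occur only if $r\ge1$, that is, $s>1$. For them, Eq. (8) gives $|\lambda|\le C\delta$. The jumps are therefore at most $C\delta/q$, while the knots are $2d\delta/q$ apart. So at most $C$ terms of a block change at any point, and the additional error is at most $C|\lambda|/q$.

*ReLU with multiplications.* Use the piecewise linear interpolant at the knots. It is a constant plus a linear combination of the functions $R(y-\theta)$. Eqs. (9) and (12) realize the constant, and Eq. (11) realizes the rest, with real output weights. This is exact for $\nu\le1$. For $\nu\ge2$, the error is at most
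$$
C|\lambda|/q^2\le C2^{-js}2^{-\ell/2}M^{-2T}.
$$

**Step 5: totals.** In every case, a block uses at most $Cq$ scores. Its error vanishes outside its part of $Z$ and is at most $C2^{-js}2^{-\ell/2}M^{-\tau}$ inside it. The parts are disjoint, so Eq. (7) bounds the total error by $C2^{-js}M^{-\tau}$, including the discarded terms.

For each part, the number of scores is at most $C\sum_{\text{terms}}(1+M2^{-\ell/4})\le CM$. Steps 1 and 2 and Lemma 4.6 now give the stated sizes. ∎

### 4.4 Proof of Proposition 4.1

It suffices to prove the lower bounds in $L^1$ and the upper bounds in $L^\infty$. The zero network gives $E(N)\le1$. Together with Lemma 4.2, this proves (a). It also gives the upper bounds when $N$ is bounded.

**Lower bounds.** Let $K$ be a sufficiently large constant. For $T=2$, apply Lemmas 4.3 and 4.4(i) with
$$n=\lceil K(N\log N)^{1/(d-1)}\rceil.$$
This gives the first term in (b).

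With $n=\lceil K(N^2\log N)^{1/d}\rceil$, Lemma 4.4(ii) gives (e). A network with $N$ neurons has at most $CN^2$ weights, so Lemma 4.4(iii) gives the first term in (c) for both activations. Lemma 4.5 supplies the term $N^{-\tau}$ in (b), (c) and (d).

**Upper bounds.** Let $g\in\mathcal C^s$. Starting from $g_{-1}=0$, we define functions $g_j$ that are polynomials of degree at most $r$ on each cell of scale $j$.

On cell $k$, let $\Theta_{j,k}$ be the Taylor polynomial of $g$ of degree $r$ at $2^{-j}k$. Then $|g-\Theta_{j,k}|\le C2^{-js}$ on the cell. Write $2^{js}(\Theta_{j,k}-g_{j-1})$ as a polynomial in $t$, round its coefficients to the nearest integers $m_{j,\gamma}(k)$, and put
$$
g_j=g_{j-1}+2^{-js}\sum_{|\gamma|\le r}m_{j,\gamma}(k)\,t^\gamma.
$$
The rounding gives $|g_j-\Theta_{j,k}|\le C2^{-js}$, whatever $g_{j-1}$ is. Hence $\|g-g_j\|_\infty\le C2^{-js}$.

It follows that $2^{js}(\Theta_{j,k}-g_{j-1})$ is bounded by $C$ for $t$ in the unit cube. All norms on the polynomials of degree at most $r$ are equivalent, so $|m_{j,\gamma}(k)|\le C$. A bounded integer-valued function is a sum of boundedly many signed indicators. Thus $g_j-g_{j-1}$ is a sum of at most $C$ functions of the form (5).

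Fix $J\ge0$ and $\sigma>0$. For $0\le j\le J$, apply Lemma 4.8 with $M_j=2^{1+\lceil\sigma(J-j)\rceil}$. Place the resulting networks side by side, with zero weights between them, and add their outputs. The combined network is in the same class, and
$$
\text{size}\le C\sum_{j=0}^J\frac{2^{j\kappa}\,2^{\sigma(J-j)}}{(j+1)^\beta},\qquad
\text{error}\le C\sum_{j=0}^J2^{-js}\,2^{-\tau\sigma(J-j)}.\tag{13}
$$
In each case below, take the largest $J$ for which the size bound is at most $N$.

- If $s<\tau\kappa$, choose $s/\tau<\sigma<\kappa$. Since $J+1\le(j+1)(J-j+1)$, the size is at most $CB_J$. The error is at most $C2^{-Js}$, which has order $(N(\log N)^\beta)^{-s/\kappa}$. This is the first term in (b) or (c).
- If $s>\tau\kappa$, choose $\kappa<\sigma<s/\tau$. The size is at most $C2^{\sigma J}$. The error is at most $C2^{-\tau\sigma J}$, which has order $N^{-\tau}$.
- If $s=\tau\kappa$, choose $\sigma=\kappa$. The size is at most $C(J+1)2^{\kappa J}$ and the error is at most $C(J+1)2^{-Js}$. This gives (d). ∎

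### 4.5 Computational Efficiency

A multiplication-free network with $Q$ nonzero weights is evaluated with $O(Q)$ additions and sign operations. Although the least universal depth needs many more neurons, for $s<d$ it needs no more weights, in order, than any other fixed depth.

**Proposition 4.9.** *Let $d\ge3$, $0<s<d$ and $Q\ge2$. For either activation, every $g\in\mathcal C^s$ is approximated in $L^\infty$, within $C(Q\log Q)^{-s/d}$, by a multiplication-free network with $T=2$ and at most $Q$ nonzero weights. For every fixed depth, additive networks and classical ReLU networks with at most $Q$ nonzero weights have worst-case $L^1$ error at least $c(Q\log Q)^{-s/d}$ on $\mathcal C^s$.*

*Proof.* The lower bound is the standard counting bound. It follows from Lemmas 4.3 and 4.4(iii), with $n=\lceil K(Q\log Q)^{1/d}\rceil$.

For the upper bound, use the preceding construction with $T=\tau=2$ and $s/2<\sigma<d/2$. By Lemma 4.8, scale $j$ uses at most
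$$
C(2^jM_j)(B_jM_j)=C\,2^{jd}M_j^2/(j+1)
$$
nonzero weights. Since $2\sigma<d$, the sum over $j\le J$ is at most $C2^{Jd}/(J+1)$. Since $2\sigma>s$, Eq. (13) bounds the error by $C2^{-Js}$. Take the largest admissible $J$, or the zero network if there is none. ∎

## 5. Conclusion

In this study, we found the approximation rates of additive networks on Hölder balls in dimension $d\ge3$, for both activations of [1] and every fixed depth. At the least universal depth, the ef-operator limits the exponent to $s/(d-1)$. One more layer raises this limit to $2s/d$. At each depth, the rate also saturates at $N^{-\tau}$. Outside the critical cases, this last term is the only place where multiplications matter, and only for ReLU.

The results concern worst-case approximation in exact real arithmetic, and they do not address training. The exact logarithmic factor at the critical smoothness remains open.
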